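# Stopping Rules with Linear Expected Work for a Class of Sampling-Based Stochastic Programming Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Morton's stopping rule for sampling-based algorithms is asymptotically valid under a moment generating function hypothesis, and it uses on the order of $K\log^2K$ samples in $K$ iterations. We give a rule whose expected sampling work is $\mathcal O(EK+\log(1/\alpha))$. Here $K$ is the first iteration whose gap meets the stopping tolerance and $1-\alpha$ is the confidence level. The rule may resample earlier iterates. For unbiased gap estimators with known variance bounds, it is valid at every interval width.

We also determine the best constant. Assume a uniform central limit theorem and a uniformly consistent variance estimator with mean at most $\sigma^2$. Let $\Delta$, the interval width minus the tolerance, be sufficiently small. For $1<r\le2$, a version of the rule uses at most $rEK$ iterations on average. Apart from a term independent of $K$, its expected sample size is at most $(c(r)+\eta)\sigma^2\Delta^{-2}EK$, where $c(r)=2r(2-\ln(r-1))$ and $\eta>0$ is chosen in advance. In particular $c(2)=8$. For normal observations, this trade-off is optimal in the worst case up to a factor $1-\alpha$, which randomization recovers.

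**Keywords:** Stopping Rules, Monte Carlo Sampling, Stochastic Programming, Sequential Search

## 1 Introduction

Many stochastic programming algorithms can evaluate the optimality gap of an iterate only by simulation. The method of Pereira and Pinto [16] is a standard example; see Shapiro [17] on the difficulty of stopping it. If a gap estimate of fixed precision is tested at every iteration, a long run of poor iterates will eventually produce a false acceptance.

Morton [14] overcame this by letting the sample size grow. For an interval width $\epsilon$, a tolerance $\epsilon'<\epsilon$, and $\Delta=\epsilon-\epsilon'$, his rule draws

$$n_k\ge(\sigma_k/\Delta)^2\,(\beta'+2p\ln^2k) \tag{1}$$

observations at iteration $k$, where $\beta'$ and $p$ are suitable constants. It stops when the estimated gap is at most $\epsilon'$. His main result (Theorems 3, 6 and 7 of [14]) is that the coverage is at least $1-\alpha$ in the limit $\Delta\downarrow0$. The hypotheses are a central limit theorem (CLT) and a bound on moment generating functions. For normal estimators he shows that growth of order $\log k$ suffices.

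Bayraksan and Morton [3] extended the method to gap estimators based on sample average approximation. They keep the $\log^2k$ schedule, and they use superlinear schedules when only finitely many moments exist. Fixed-width versions appear in [4] and variance-reduced versions in [15]. Recent time-uniform certificates such as [1] use the structure of stochastic gradient methods, which we do not assume.

We show that the average sample size per iteration need not grow, and we find the least possible value of that average. Let $K$ be the first iteration with gap at most $\epsilon'$, and define

$$c(r)=2r\left(2+\ln\frac1{r-1}\right),\qquad 1<r\le2. \tag{2}$$

Our results are as follows.

- With unbiased estimators and known variance bounds, our rule is valid for every $\Delta$. It uses at most $rEK$ iterations and $\mathcal O(EK+\log(1/\alpha))$ units of work on average, where a unit is $\sigma_k^2/\Delta^2$ observations (Theorem 4). One sufficiently good iterate ensures termination.
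- Under a uniform CLT and for small $\Delta$, the coefficient of $EK$ can be brought arbitrarily close to $c(r)$, even with estimated variances (Theorem 5).
- For normal observations, no valid rule that learns about gaps only by sampling improves on the pair $(r,c(r))$ in the worst case by more than a factor $1-\alpha$ (Theorem 2).

These upper bounds require resampling earlier iterates, which Morton's rule does not do. Proposition 7 gives bounded average work per iteration without that requirement.

The closest ideas come from sequential search. Sampling the stream with the largest posterior probability is classical [20]. Lai et al. [11] and Chandrasekaran and Karp [6] obtain optimal rules when each stream independently has one of two known distributions. Grossman and Moshkovitz [9] allow intermediate means when good streams are plentiful. Assadi and Wang [2] select a best coin from a stream using a bounded average number of tosses per coin, and Li and Cheung [12] treat threshold identification among finitely many fixed arms. In our problem the iterates are generated adaptively, and there is neither a prior nor a bound on $K$. We have not found the trade-off (2) in earlier work.

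The rules and the lower bound are developed in §2 and applied to the Pereira–Pinto algorithm in §3. Work is compared with that of (1) in §4, and §5 is a summary.

## 2 Stopping Rules

An algorithm for $z^*=\min\{z(x):x\in\mathcal X\}$ generates feasible iterates $x_1,x_2,\ldots$ on request. Iterate $k$ has a true gap $\mu_k\ge z(x_k)-z^*$. A fresh sample of size $n$ gives an estimate $D_k(n)$ of $\mu_k$, typically the difference of an upper and a lower bound estimate.

The *past* means everything generated so far by the algorithm and the stopping rule. Iterates may depend on the past in any way. When $x_k$ is generated, the past determines $\mu_k$, a scale $\sigma_k>0$, and the conditional distribution of every later fresh sample for $x_k$. Any iterate already generated may be sampled.

Fix $0<\alpha<1$ and $0\le\epsilon'<\epsilon$, and put

$$\Delta=\epsilon-\epsilon',\qquad m_k=(\mu_k-\epsilon')/\Delta,\qquad K=\inf\{k:m_k\le0\}.$$

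If the rule halts first, $K$ is defined by letting the algorithm run on. We write $M$ for the number of iterates the rule requests and $x_T$ for the one it returns. The rule *errs* if it stops with $\mu_T>\epsilon$. If it stops without error, then $z(x_T)\le z^*+\epsilon$.

For a parameter $h>0$, a *replication* of iterate $k$ is a fresh copy of

$$Y=h\,\frac{D_k(n_k)-\epsilon'}{\Delta},\qquad n_k=\lceil h\sigma_k^2/\Delta^2\rceil .$$

If $D_k(n)$ has conditional mean $\mu_k$ and conditional variance at most $\sigma_k^2/n$, then

$$E[Y\mid\text{past}]=hm_k,\qquad \operatorname{Var}[Y\mid\text{past}]\le h. \tag{3}$$

The *work* $W$ is $h$ times the total number of replications. Up to rounding, this is the unit used in [14], in which schedule (1) costs $\beta'+2p\ln^2k$ at iteration $k$. If $\sigma_k\equiv\sigma$ and $h=\Delta^2/\sigma^2$, a replication is a single observation, and the total sample size is exactly $\sigma^2W/\Delta^2$.

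### 2.1 Stopping Rules: Normal Differences

We first find what any rule must spend when the gaps are deterministic and each replication of iterate $k$ is a fresh $N(hm_k,h)$ variable. A rule may request iterates, sample, and stop in any adaptive or randomized way, but it learns about the gaps only through replications.

Charge $\gamma\ge0$ units per iterate, so that the total cost is $C=W+\gamma M$. Set $C=\infty$ if the rule never stops. Substituting $r=1+e^{-a}$ in (2), define

$$\Gamma=\inf_{1<r\le2}\,[c(r)+\gamma r]=\inf_{a\ge0}\,(1+e^{-a})(2a+4+\gamma).$$

We need the following estimate. It adapts Koopman's allocation of search effort [10] to include a charge for each location opened.

**Lemma 1** *Let $w\ge0$ and an integer $u\ge0$ satisfy $w+\gamma u\le t$. Put $d=w/2+t^{2/3}$ and $J=\lceil t^2\rceil$. Suppose that $\Lambda_k=0$ for $k>u$ and that $\sum_{k\le j}\Lambda_k\ge-d$ for all $j\le J$. Then, as $t\to\infty$,*

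$$F:=\sum_{k\ge1}k^{-2}e^{\Lambda_k}\ge(1-o(1))\,\Gamma/t,$$

*uniformly in $w$, $u$ and the $\Lambda_k$.*

**Proof**

We use $2d+\gamma u\le(1+o(1))t$ and $j!\le ej(j/e)^j$. The terms with $k>u$ contribute at least $1/(u+1)$ to $F$. This settles the case $u<\sqrt t$.

Suppose $\sqrt t\le u\le d/2$, and put $a=d/u-2\ge0$. For large $t$ we have $u\le J$, so the arithmetic–geometric mean inequality gives

$$\sum_{k\le u}k^{-2}e^{\Lambda_k}\ge u\,(u!)^{-2/u}e^{-d/u}\ge (eu)^{-2/u}\,\frac{e^{-a}}{u}.$$

Hence $F\ge(1-o(1))(1+e^{-a})/u$. The claim follows because $u(2a+4+\gamma)=2d+\gamma u$.

Finally suppose $u>d/2$. Let $j=\lceil d/2\rceil\le u$ and $\pi_k=\min\{k^{-2},j^{-2}\}$. From $e^y\ge1+y$,

$$k^{-2}e^{\Lambda_k}\ge\pi_k\left[1+\Lambda_k-\ln(k^2\pi_k)\right].$$

The $\pi_k$ are nonincreasing, so summation by parts gives $\sum_{k\le J}\pi_k\Lambda_k\ge-d/j^2\ge-2/j$. Therefore

$$F\ge-\frac2j+\frac{j+2\ln(j^j/j!)}{j^2}+\sum_{j<k\le J}k^{-2}\ge\frac1j-\frac{2\ln(ej)}{j^2}+\frac1{j+1}-\frac1J .$$

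For large $t$ we have $t^{2/3}/2\le j\le t$, so the right side is $(2-o(1))/j$. The claim follows from $j(4+\gamma)\le2d+4+\gamma u$ and $\Gamma\le2(4+\gamma)$. ■

For $K\ge1$, let $P_K$ be the law under which $m_K=0$ and all other $m_k$ equal $1$. Let $P_0$ be the law under which every $m_k$ equals $1$.

**Theorem 2** *Assume normal replications with any $h>0$. Suppose a rule errs with probability at most $\alpha$ for every deterministic gap sequence, and stops with probability one under $P_K$ for every $K\ge1$. Then, for every $\gamma\ge0$,*

$$\limsup_{K\to\infty}\frac{E_K[W+\gamma M]}{K}\ge(1-\alpha)\inf_{1<r\le2}\,[c(r)+\gamma r].$$

*In particular, $\limsup_K E_KW/K\ge8(1-\alpha)$.*

**Proof**

If every $m_k$ equals some $m>1$, then stopping is an error. The probability of stopping within a given number of replications is continuous in $m$. Letting $m\downarrow1$ shows that $P_0\{\text{stop}\}\le\alpha$.

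Suppose $E_KC\le c_0K$ for all $K>K_0$. Modify the rule so that it simulates $K_0$ initial iterates with $m_k=1$ and treats the real iterate $k$ as number $K_0+k$. The modified rule still has $P_0\{\text{stop}\}\le\alpha$, and

$$E_KC\le c_0(K+K_0)\qquad\text{for all }K\ge1. \tag{4}$$

Fix $t$, and consider the replications completed at a cumulative cost of at most $t$. There are at most $t/h$ of them. Together with the rule's own randomization, they determine the event $\{C>t\}$. Let $w$ be their work and $u$ the largest index sampled, with $u=0$ if there is none. Then $w+\gamma u\le t$.

Let $\Lambda_k$ be the sum of $h/2-Y$ over those replications that belong to iterate $k$. The likelihood ratio of $P_k$ to $P_0$ for these data is $e^{\Lambda_k}$. Thus

$$\sum_{K\ge1}K^{-2}P_K\{C>t\}=E_0\Big[\mathbf 1\{C>t\}\sum_{k\ge1}k^{-2}e^{\Lambda_k}\Big]. \tag{5}$$

Let $B_j$ be the sum of $Y-h$ over those replications that belong to iterates $1,\ldots,j$. Then $\sum_{k\le j}\Lambda_k\ge-w/2-B_j$. Under $P_0$, $B_j$ is a sum of conditionally centered normal increments whose conditional variances total at most $t$. Hence $E_0e^{\lambda B_j}\le e^{\lambda^2t/2}$ for all $\lambda$, and

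$$P_0\Big\{\max_{j\le J}B_j>t^{2/3}\Big\}\le Je^{-t^{1/3}/2}\to0.$$

Since $P_0\{C>t\}\ge1-\alpha$, Lemma 1 shows that (5) is at least $(1-\alpha-o(1))\Gamma/t$. Integrate over $0\le t\le H$ and apply (4). As $H\to\infty$,

$$\begin{aligned}(1-\alpha-o(1))\,\Gamma\ln H&\le\sum_{K\ge1}K^{-2}E_K\min\{C,H\}\\&\le\sum_{K\le H}\frac{c_0(K+K_0)}{K^2}+\sum_{K>H}\frac H{K^2}=c_0\ln H+\mathcal O(1).\end{aligned}$$

Thus $c_0\ge(1-\alpha)\Gamma$.

For the last assertion, note that $c'(r)=2[1-\ln(r-1)-1/(r-1)]$ increases to $0$ on $(1,2]$. So $c$ is convex and decreasing, with minimum $c(2)=8$. ■

**Remark 1** For $\gamma=-c'(r)$, the infimum in Theorem 2 is attained at $r$. Hence $\limsup E_KM/K\le(1-\alpha)r$ forces $\limsup E_KW/K\ge(1-\alpha)c(r)$.

**Remark 2** Assuming that the gaps converge to zero does not improve the worst case. Alter $P_K$ by setting all gaps beyond index $j$ to zero. The rule behaves as before until it requests iterate $j+1$. By Fatou's lemma, the lower limit of its expected cost as $j\to\infty$ is at least $E_KC$.

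### 2.2 Stopping Rules: Finite-Variance Differences

We now assume only (3). Fix $0<h\le1$, $0<\delta\le1/4$ and $1<r\le2$, and define

$$a=\ln\frac1{r-1},\qquad b(k,M)=a+2\ln\frac{M+1}{k},\qquad Q=\frac9{h\delta^2},\qquad q_\nu=\left\lceil Q\ln\frac{(\nu+1)^2}{\alpha}\right\rceil .$$

We use two nondecreasing functions,

$$\psi(y)=\begin{cases}y-y^2/6,&y\le3,\\3/2,&y>3,\end{cases}\qquad\qquad \chi(y)=\operatorname{sign}(y)\ln\left(1+|y|+y^2/2\right).$$

The first is a monotone version of a function of Delyon [7], and the second is due to Catoni [5]. Wang and Ramdas [19] use the corresponding inequalities to construct confidence sequences.

The rule is stated in Figure 1, where $M$ is the current number of iterates. Each iterate carries a score $S_k$ that measures the evidence against it. A new iterate is requested only when every score has reached its barrier. The barriers rise with $M$, so an iterate dismissed by bad luck is examined again. The rule stops only through an occasional independent test, which we call an *audit*.

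> **step 0** Generate $x_1$. Set $M=1$, $S_1=0$ and $\nu=1$.
>
> **step 1** If $S_k\ge b(k,M)$ for all $k\le M$, increase $M$ by one, generate $x_M$, and set $S_M=0$. Let $k$ be the largest index with $S_k<b(k,M)$.
>
> **step 2** (screen) Draw a replication $Y$ of iterate $k$, and add $\psi(Y)-h/3$ to $S_k$.
>
> **step 3** (audit) Perform this step only with probability $\delta/q_\nu$, independently of the past. Draw $q_\nu$ further replications $Y_i$ of iterate $k$. If
> $$\sum_i\chi\Big(\tfrac\delta2\big[Y_i-h(1-\tfrac\delta2)\big]\Big)\le0,$$
> stop and return $x_k$. Otherwise increase $\nu$ by one.
>
> **step 4** Go to step 1.

*Figure 1: The screen-and-audit rule*

**Example 1** Screening alone can be arbitrarily slow. Suppose the replications have no noise and $m_k=1/3+\eta$ for all $k$, with $\eta>0$ small. Each score increment is at most $h\eta$, so raising a score by one takes at least $1/\eta$ units of work. These iterates, however, all have gaps well below $\epsilon$. Auditing in proportion to screening effort ensures that such iterates cannot absorb much effort without one of them being accepted. ■

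**Lemma 3** *Let $Y$ have mean $hm$ and variance at most $h$, and put $U=\frac\delta2[Y-h(1-\frac\delta2)]$.*

*(i) If $m\le0$, then $Ee^{\psi(Y)-h/3}\le1$.*

*(ii) If $m\ge v$ with $0\le v\le1$, then $E\psi(Y)-h/3\ge h(v-\frac12-\frac h6)$.*

*(iii) If $m\ge1$, then $Ee^{-\chi(U)}\le e^{-1/Q}$. If $m\le1-\delta$, then $Ee^{\chi(U)}\le e^{-1/Q}$.*

**Proof**

The function $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/[9(1+y+y^2/3)]$. It is therefore nonnegative. It follows that, for all $y$,

$$y-y^2/6\le\psi(y)\le\ln(1+y+y^2/3).$$

Let $Y_0=Y-hm$. If $m\le0$, then $Ee^{\psi(Y)}\le Ee^{\psi(Y_0)}\le1+h/3$, which gives (i). If $m\ge v$, then $E\psi(Y)\ge E\psi(Y_0+hv)\ge hv-(h+h^2)/6$, which gives (ii).

The function $\chi$ is odd. It satisfies $e^{\chi(y)}\le1+y+y^2/2$, because $(1+y+y^2/2)(1-y+y^2/2)\ge1$. If $m\ge1$, then $-U\le-\delta Y_0/2-h\delta^2/4$, and so

$$Ee^{-\chi(U)}\le1-\frac{h\delta^2}4+\frac12\left(\frac{h\delta^2}4+\frac{h^2\delta^4}{16}\right)\le1-\frac{h\delta^2}9\le e^{-1/Q}.$$

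If $m\le1-\delta$, then $U\le\delta Y_0/2-h\delta^2/4$, and the same calculation applies. ■

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^y$ with probability at most $e^{-y}$.

**Theorem 4** *Assume (3), with $0<h\le1$, $0<\delta\le1/4$ and $1<r\le2$. Let $\omega>0$ be a constant such that $\psi(Y)\le\omega$ for every replication; $\omega=3/2$ always qualifies. The rule of Figure 1 has the following properties.*

*(i) The probability that it stops with $m_T\ge1$ is at most $2\alpha/3$.*

*(ii) It stops almost surely on $\{K<\infty\}$, and $EM\le rEK$.*

*(iii) Its work, including audits, satisfies*

$$EW\le\frac{1+\delta}{1-\delta}\left[\frac{c(r)+2r\omega}{1-h/3-2\delta}\,EK+\frac{12}{\delta^3}\ln\frac9{\alpha\delta^2}\right]. \tag{6}$$

**Proof**

*Validity.* Condition on the past at the start of audit $\nu$. Apply Lemma 3(iii) successively to its replications, and then apply Markov's inequality. An iterate with $m_k\ge1$ is accepted with probability at most $e^{-q_\nu/Q}\le\alpha/(\nu+1)^2$. Summing over $\nu$ gives (i), since $\pi^2/6-1<2/3$. In the same way, an iterate with $m_k\le1-\delta$ is accepted with probability at least $1-\alpha/(\nu+1)^2\ge3/4$.

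*Number of iterates.* Suppose the rule generates $x_k$ and $K=k$. The past determines this event at that moment. From then on, $e^{S_k}$ is a supermartingale by Lemma 3(i). Iterate $j>k$ is requested only if $S_k$ reaches $b(k,j-1)=a+2\ln(j/k)$. By Ville's inequality, this has conditional probability at most $e^{-a}k^2/j^2$. Since $\sum_{j>k}j^{-2}\le1/k$, the conditional mean of $M-k$ is at most $e^{-a}k$. Therefore $M<\infty$ almost surely on $\{K<\infty\}$, and

$$EM\le(1+e^{-a})EK=rEK.$$

*Truncation.* A *pass* is one execution of steps 1–4. Fix integers $n,j\ge1$. Count only those of the first $n$ passes in which at most $j$ iterates exist after step 1. These form an initial segment of the passes, and whether a pass is counted is determined before its step 2. Let $N$ be the number of counted passes. Write $N=N_++N_-$, where $N_+$ counts those whose iterate has $m_k>1-\delta$.

*Passes with $m_k>1-\delta$.* A score changes only while it is below its barrier, it increases by at most $\omega$, and barriers never fall. Hence $S_k\le b(k,M)+\omega$ at all times, and this bound is positive. Moreover, for every $u\ge1$,

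$$\sum_{k\le u}b(k,u)=au+2\ln\frac{(u+1)^u}{u!}=au+2\sum_{k\le u}k\ln\Big(1+\frac1k\Big)\le(a+2)u. \tag{7}$$

After the last counted pass, the scores of the iterates with $m_k>1-\delta$ therefore total at most $(a+2+\omega)\min\{M,j\}$. This total is the sum of $N_+\le n$ increments. Each is bounded above and, by Lemma 3(ii), has conditional mean at least $h(\frac12-\frac h6-\delta)>0$. Taking expectations gives

$$hEN_+\le\frac{2(a+2+\omega)}{1-h/3-2\delta}\,E\min\{M,j\}. \tag{8}$$

*Audits.* In each pass, the conditional expected number of audit replications is exactly $\delta$. The counted passes thus use $\delta EN$ audit replications on average. Let $A$ be the number of audits in these passes. Each uses at least $Q$ replications, so

$$Q\,EA\le\delta EN. \tag{9}$$

*Passes with $m_k\le1-\delta$.* Let $\nu_i$ be the value of $\nu$ at the start of pass $i$. If the iterate of this pass has $m_k\le1-\delta$, an audit stops the rule in this pass with conditional probability at least $3\delta/(4q_{\nu_i})$. Consequently

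$$EN_-\le\frac4{3\delta}\,E\sum_{i\le N}q_{\nu_i}\mathbf 1\{\text{an audit stops the rule in pass }i\}.$$

The sum has at most one nonzero term, and in that term $\nu_i=A$. Apply $\ln y\le y-1$ with $y=\delta(\nu+1)/3$, and use $1+2Q(\delta/3-1)\le0$. This gives

$$q_\nu\le Q\left[\ln\frac9{\alpha\delta^2}+\frac{2\delta\nu}3\right].$$

With (9) we obtain

$$hEN_-\le\frac{12}{\delta^3}\ln\frac9{\alpha\delta^2}+\delta hEN. \tag{10}$$

*Conclusion.* Adding (8) and (10) yields

$$(1-\delta)\,hEN\le\frac{2(a+2+\omega)}{1-h/3-2\delta}\,E\min\{M,j\}+\frac{12}{\delta^3}\ln\frac9{\alpha\delta^2}. \tag{11}$$

Let $n\to\infty$. For each $j$, the number of passes made with at most $j$ iterates is almost surely finite. The rule therefore stops almost surely on $\{M<\infty\}$, which completes (ii).

Now let $j\to\infty$. The expected work is $(1+\delta)h$ times the expected number of passes. Since $EM\le rEK$ and $2r(a+2)=c(r)$, inequality (6) follows. ■

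**Remark 3** Theorem 4 involves no limit in $\Delta$ and no moment beyond the second. The coefficient of $EK$ does not depend on $\alpha$. With $r=2$ and $\omega=3/2$, it tends to $14$ as $h,\delta\downarrow0$.

**Remark 4** Dividing $\alpha$ among successive tests on fresh samples is Morton's device. Remark 3 of [14] also proposes a heuristic pre-test to make such tests infrequent. Steps 1 and 2 provide a pre-test for which both the work and the delay can be bounded.

### 2.3 Stopping Rules: History-Dependent CLT Differences

The term $2r\omega$ in (6) pays for scores that overshoot their barriers. Under a CLT we can make it negligible, and we can also dispense with unbiasedness and known variances. Let $\Phi$ be the standard normal distribution function, and let $s_k^2(n)\ge0$ be a variance estimate from a fresh sample of size $n$. Assume that, for all $k$ and all pasts,

$$\sup_y\left|P\left\{\frac{D_k(n)-\mu_k}{\sigma_k/\sqrt n}\le y\,\Big|\,\text{past}\right\}-\Phi(y)\right|\le\rho_n, \tag{12}$$

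$$P\{s_k^2(n)<u\sigma_k^2\mid\text{past}\}\le\rho'_n(u),\qquad0<u<1. \tag{13}$$

The bounds are deterministic, with $\rho_n\downarrow0$ and $\rho'_n(u)\to0$ as $n\to\infty$. Known variances are the special case $s_k=\sigma_k$.

We redefine a replication, using two-stage sampling in the manner of Stein [18]. Given $0<\delta\le1/4$, put

$$\theta=\delta^2,\qquad R=1+\frac1\delta,\qquad\kappa=\theta\,\frac{1-\delta}{1+\delta},\qquad h=(1+\delta)\kappa^2,\qquad n_0=\lceil1/\Delta\rceil,$$

and let $g(y)=\max\{-R,\min\{y,R\}\}$. First draw a pilot estimate $s^2=s_k^2(n_0)$. Then draw a fresh $D_k(n)$ with $n=n_0+\lceil(1+\delta)\theta^2s^2/\Delta^2\rceil$, and set

$$V=g\left(\frac\theta\Delta\Big[D_k(n)-\frac{\epsilon+\epsilon'}2\Big]\right),\qquad Y=\frac h2+\kappa V. \tag{14}$$

Let $\mathcal N$ denote the total sample size, including pilots and audits.

**Theorem 5** *Assume (12) and (13), and suppose $E[s_k^2(n)\mid\text{past}]\le\sigma^2$ for a constant $\sigma>0$, which need not be known. Let $1<r\le2$ and $\eta>0$. There are $\delta$ and $C_0$, depending only on $r$ and $\eta$, and there is $\Delta_0>0$, such that the following holds whenever $\Delta\le\Delta_0$.*

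*The rule of Figure 1 with replications (14) errs with probability at most $\alpha$, stops almost surely on $\{K<\infty\}$, and satisfies*

$$EM\le rEK,\qquad E\mathcal N\le\frac{\sigma^2}{\Delta^2}\Big[(c(r)+\eta)\,EK+C_0\ln\frac e\alpha\Big].$$

*The threshold $\Delta_0$ depends only on $r$, $\eta$, $\sigma$, $\rho$ and $\rho'$. It does not depend on $\alpha$ or on the gaps.*

**Proof**

Condition on the past before a replication. Write $V=g(x+vZ)$, where

$$x=\theta\Big(m_k-\frac12\Big),\qquad v=\frac{\theta\sigma_k}{\Delta\sqrt n},\qquad Z=\frac{D_k(n)-\mu_k}{\sigma_k/\sqrt n}.$$

The pilot determines $v$. By (13), $v\le1$ except with probability at most $\rho'_{n_0}(1/(1+\delta))$.

Suppose first that $v\le1$ is fixed and $Z$ is standard normal. Since $g$ is 1-Lipschitz, $E(V-g(x))^2\le1$. The function $f(y)=Eg(y+vZ)$ is odd and nondecreasing. For $|y|\le1$,

$$f'(y)=P\{|y+vZ|<R\}\ge P\{|Z|<1/\delta\}\ge1-\delta^2.$$

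Thus $EV\ge(1-\delta^2)\theta/2$ if $m_k\ge1$, and $EV\le-(1-\delta^2)\theta/2$ if $m_k\le0$.

Now return to the actual distribution of $Z$. As functions of $Z$, the quantities $V$ and $(V-g(x))^2$ have total variation at most $2R$ and $4R^2$, respectively. They take values in $[-R,R]$ and $[0,4R^2]$. Condition on the pilot, integrate by parts, and apply (12). The bounds just obtained change by at most

$$4R^2\left[\rho_{n_0}+\rho'_{n_0}\big(1/(1+\delta)\big)\right],$$

which tends to zero with $\Delta$. For small enough $\Delta$, uniformly in $k$ and the past, we therefore have $\operatorname{Var}V\le1+\delta$ and

$$EV\ge(1-\delta)\theta/2\ \text{ if }m_k\ge1,\qquad EV\le-(1-\delta)\theta/2\ \text{ if }m_k\le0.$$

Put $\tilde m_k=EY/h$, which is determined when $x_k$ is generated. Since $h=(1+\delta)\kappa^2=(1-\delta)\kappa\theta$, we get

$$\operatorname{Var}Y\le h,\qquad m_k\ge1\Rightarrow\tilde m_k\ge1,\qquad m_k\le0\Rightarrow\tilde m_k\le0. \tag{15}$$

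Also $\psi(Y)\le Y\le h/2+\kappa R\le2\delta$. Theorem 4 thus applies with $\tilde m_k$ in place of $m_k$ and with $\omega=2\delta$. By (15), an error implies $\tilde m_T\ge1$, and the first index with $\tilde m_k\le0$ is at most $K$. This proves validity, termination, the bound on $EM$, and (6).

The conditional expected sample size of one replication is at most $2n_0+1+(1+\delta)\theta^2\sigma^2/\Delta^2$. Summing over replications gives

$$E\mathcal N\le\frac{\sigma^2}{\Delta^2}\left[\frac{(1+\delta)^2}{(1-\delta)^2}+\frac{(2n_0+1)\Delta^2}{h\sigma^2}\right]EW. \tag{16}$$

Reduce $\Delta_0$ so that the second term in brackets is at most $\delta$. By (6) and (16), the coefficient of $\sigma^2\Delta^{-2}EK$ is then at most a function of $r$ and $\delta$ that tends to $c(r)$ as $\delta\downarrow0$. Choose $\delta$ so that this function is at most $c(r)+\eta$. The remaining term is at most $\sigma^2\Delta^{-2}C_0\ln(e/\alpha)$, with $C_0$ depending only on $\delta$. ■

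**Remark 5** The factor $1-\alpha$ in Theorem 2 is attained by a randomization known from noisy binary search; see [8]. Take $0<\alpha'<\alpha$. With probability $\alpha-\alpha'$, return $x_1$ without sampling. Otherwise run the rule of Theorem 5 at level $\alpha'$. The error probability is at most $\alpha$, and both coefficients of $K$ are multiplied by $1-\alpha+\alpha'$. For normal observations with variance $\sigma^2$, it follows that

$$\lim_{\Delta\downarrow0}\ \inf\ \limsup_{K\to\infty}\frac{E_K[\Delta^2\mathcal N/\sigma^2+\gamma M]}K=(1-\alpha)\inf_{1<r\le2}\,[c(r)+\gamma r],$$

where the first infimum is over the rules admitted in Theorem 2. This randomization serves only to identify the exact constant.

### 2.4 Stopping Rules: Additional Considerations

We next verify (12) and (13) for sample means. We then treat algorithms whose earlier iterates cannot be resampled.

#### 2.4.1 Sample Variance Estimators

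Section 2.4.1 of [14] points out that sample variances are hard to reconcile with a moment generating function hypothesis. Theorem 5 needs only uniform integrability.

**Proposition 6** *Let $D_k(n)$ be the mean of $n$ conditionally i.i.d. observations with mean $\mu_k$ and variance $\sigma_k^2\le\sigma^2$. For $n\ge2$, let $s_k^2(n)$ be the unbiased sample variance. Suppose each standardized observation $Z$ satisfies*

$$E[Z^2\mathbf 1\{|Z|>y\}\mid\text{past}]\le\tau(y),$$

*where $\tau$ is deterministic and $\tau(y)\to0$ as $y\to\infty$. Then the hypotheses of Theorem 5 hold.*

**Proof**

Consider the class of distributions with mean $0$, variance $1$ and the stated tail bound. Every triangular array with i.i.d. rows from this class satisfies Lindeberg's condition. The distribution functions of its standardized row sums therefore converge to $\Phi$, and they do so uniformly because $\Phi$ is continuous. Choosing a nearly worst distribution for each $n$ proves (12).

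For (13), choose $y$ with $\tau(y)\le(1-u)/3$. We have

$$s_k^2(n)/\sigma_k^2\ge\frac1n\sum_{i\le n}\min\{Z_i^2,y^2\}-\bar Z^2 .$$

The first term has mean at least $1-(1-u)/3$ and variance at most $y^4/n$, while $E\bar Z^2=1/n$. The inequalities of Chebyshev and Markov give (13) with

$$\rho'_n(u)=\frac{9y^4}{n(1-u)^2}+\frac3{n(1-u)}.$$

Finally, $E[s_k^2(n)\mid\text{past}]=\sigma_k^2\le\sigma^2$. ■

The tail condition follows from a uniform bound on any standardized conditional moment of order above two. It is thus weaker than the conditional form of the hypothesis of Proposition 4 in [14]. For estimators other than sample means, the uniformity in (12) is a separate assumption, and we do not claim that Morton's hypotheses imply it.

#### 2.4.2 Sampling Only the Current Iterate

**Proposition 7** *Under the assumptions of Theorem 4, replace every barrier $b(k,M)$ by a constant $a>0$. The rule then samples only the current iterate, and it errs with probability at most $\alpha$. It passes over each iterate with $\mu_k\le\epsilon'$ with conditional probability at most $e^{-a}$. It stops almost surely on the event that there are infinitely many such iterates. Its work satisfies*

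$$EW\le\frac{1+\delta}{1-\delta}\left[\frac{2(a+\omega)}{1-h/3-2\delta}\,EM+\frac{12}{\delta^3}\ln\frac9{\alpha\delta^2}\right].$$

**Proof**

An iterate whose score has reached $a$ is never selected again. The proof of validity is unchanged. The sum in (7) is now $au$, so (11) holds with $a+\omega$ in place of $a+2+\omega$. This gives the work bound and termination on $\{M<\infty\}$.

By Lemma 3(i) and Ville's inequality, an iterate with $m_k\le0$ is passed over with conditional probability at most $e^{-a}$. The probability of passing over $j$ such iterates is at most $e^{-aj}$. So $M<\infty$ almost surely when there are infinitely many. ■

**Remark 6** With normal differences, Morton's rule passes over an iterate with $\mu_k=\epsilon'$ with probability $1/2$. Taking $a=\ln2$ matches this, with bounded average work per iteration in place of $\beta'+2p\ln^2k$. For $\epsilon'>0$, his convergence hypothesis (18) supplies infinitely many iterates with $\mu_k\le\epsilon'$.

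## 3 Application

Consider the Pereira–Pinto algorithm as described in §3 of [14]. The problem is a multistage stochastic linear program with finitely many scenarios and interstage independence. Assume that all subproblems are feasible and bounded, and that ties are broken by a fixed rule.

The cuts available at iteration $k$ define a first-stage decision $x_k$, a policy with expected cost $u_k$, and a lower bound $l_k\le z^*$. One observation is the cost of this policy along a fresh sample path, minus $l_k$. The observations are conditionally i.i.d. with mean $\mu_k=u_k-l_k\ge z(x_k)-z^*$. If all cuts are kept and labeled by iteration, an earlier policy can be resampled by ignoring the later cuts.

If path costs lie in a known interval of length $B$, then (3) holds with $\sigma_k=B/2$. Theorem 4 then gives a valid rule for every $\epsilon>\epsilon'$.

If no such bound is known, let $p_{\min}$ be the smallest positive probability of a path. Standardized observations are bounded by $p_{\min}^{-1/2}$, so the tail condition of Proposition 6 holds. An iterate with zero variance causes no difficulty, since then $V=g(x)$ in the proof of Theorem 5. Provided path costs are uniformly bounded, Theorem 5 therefore applies with sample variances for all sufficiently small $\Delta$.

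For two-stage programs, the gap estimator of Mak, Morton and Wood [13] with a fixed batch size can serve as one observation. Its mean is at least the optimality gap, so it fits the framework of §2. In that case $\mu_k$ includes the estimator's bias, and $\epsilon'$ must be large enough to allow for it.

## 4 Work Comparison

The additive term in (6) is large when $\delta$ is small. It can be greatly reduced when no gap lies strictly between $\epsilon'$ and $\epsilon$, as in the test problems of §4 of [14].

Give each iterate a second score $S'_k$, the sum of $\psi(h-Y)-h/3$ over its screening replications. Let $\ell(y)=\ln[3y(y+1)/\alpha]$. At the start of step 4, stop and return $x_k$ if $S'_k\ge\ell(k)$.

**Proposition 8** *With this additional exit, Theorem 4 holds with $\alpha$ in place of $2\alpha/3$ in (i). If also $h<1$ and, almost surely, no $m_k$ lies in $(0,1)$, then*

$$EW\le(1+\delta)\left[\frac{c(r)+2r\omega}{1-h/3}\,EK+\frac{6\,\ell(rEK)+9}{1-h}\right].$$

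**Proof**

The variable $h-Y$ has conditional mean $h(1-m_k)$. If $m_k\ge1$, Lemma 3(i) and Ville's inequality bound the probability of the new exit at iterate $k$ by $e^{-\ell(k)}$. These bounds sum to $\alpha/3$. The rest of the proof of Theorem 4 is unchanged.

Now suppose no $m_k$ lies in $(0,1)$, and truncate as before. Lemma 3(ii) with $v=1$ gives (8) with denominator $1-h/3$.

Let $G$ be the sum of $S'_k$ over the iterates with $m_k\le0$, taken after the last counted pass. Lemma 3(ii), applied to $h-Y$, gives $EG\ge h(\frac12-\frac h6)EN_-$.

The iterate sampled in the last counted pass has $S'_k\le\ell(M)+3/2$. Every other iterate has $S_k\ge0$, because step 1 leaves an iterate only when its score has reached its barrier. Since $\psi(y)\le y$, each screening replication adds at most $h/3$ to $S_k+S'_k$. Hence

$$G\le hN_-/3+\ell(M)+3/2.$$

The two bounds on $G$ give $(1-h)\,hEN_-\le6E\ell(M)+9$. As $\ell$ is increasing and concave, $E\ell(M)\le\ell(rEK)$. Remove the truncation and multiply by $1+\delta$ to include the audits. ■

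By (15), replications (14) preserve the absence of gaps in $(0,1)$. Under the hypotheses of Theorem 5, and for deterministic $K$, Proposition 8 and (16) thus bound $\Delta^2E\mathcal N/\sigma^2$. As $\Delta\downarrow0$ and then $\delta\downarrow0$, the bound tends to

$$c(r)K+6\,\ell(rK)+9.$$

Table 1 lists this limit, rounded up, for $\alpha=0.05$. Beside it is the work of schedule (1) over $K$ iterations, with $p$ tuned to $K$, taken from Table 1 of [14]. Our entries are limiting upper bounds, not simulation results.

| $K$ | schedule (1) | $r=2$ | $r=1.1$ |
|---:|---:|---:|---:|
| $10$ | 96 | 150 | 158 |
| $10^2$ | 1,473 | 898 | 1,037 |
| $10^3$ | 19,720 | 8,125 | 9,584 |
| $10^4$ | 246,153 | 80,153 | 94,803 |
| $10^5$ | 2,944,556 | 800,181 | 946,742 |

*Table 1: Sample sizes in units of $\sigma^2/\Delta^2$ when no gap lies in $(\epsilon',\epsilon)$*

Schedule (1) costs less than our bounds at $K=10$ and more in the other rows. With $r=1.1$, the saving requires at most ten percent more iterations on average.

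## 5 Summary

Given unbiased gap estimators with known variance bounds, an algorithm whose iterates can be resampled can be stopped with guaranteed coverage. The expected work is linear in the index of the first iterate that meets the tolerance. Under a uniform CLT and for small $\Delta$, the variances may be estimated, and the work coefficient can be brought arbitrarily close to $2r(2-\ln(r-1))$ while the expected number of iterations is at most $rEK$. For normal observations this curve, scaled by $1-\alpha$, is the exact limiting worst-case trade-off.

The optimality statement concerns rules that learn about the gaps only by sampling, and it is a worst case over gap sequences. If the gaps are known to stay small once they become small, testing a sparse subsequence of iterates can cost less. We have not optimized the additive term in (6).
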